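# Which Aggregators Allow Convergent and Robust Reputation-Based Ranking?

Claude

*Autonomous unpublished manuscript*

## Abstract

In reputation-based ranking, an object's score is a reputation-weighted mean of its ratings. A user's reputation decreases with an aggregate, such as AVG, MAX or MIN, of the user's deviations from the scores. We determine which aggregators allow both a unique fixed point and robustness to spammers, among all continuous, symmetric, monotone and homogeneous aggregators.

Suppose that honest ratings are exact and that spammers form at most a share $\beta$ of the raters of each object. An aggregator *tolerates* $\beta$ if the error can be made arbitrarily small by positive continuous reputation functions that keep the fixed point unique on every network. When each user rates at most $n\ge3$ objects, the supremum of the tolerated shares is exactly $1/(1+n^{1/p})$ for the power mean of order $p\in[1,\infty]$, and it is zero for every other aggregator. With no bound on $n$, only MAX tolerates a positive share, and it tolerates every share below $1/2$.

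The reputation $1/(1+\lambda d)$, where $d$ is the power mean of the deviations, attains these values as $\lambda\to\infty$. For every $\lambda>0$ and every network, its iteration converges with geometric factor $\lambda/(1+\lambda)$, although it need not be a contraction.

## 1 Introduction

Review sites rank objects from ratings supplied by users, some of whom are careless or malicious. A common defense estimates the scores of the objects and the reputations of the users together. Users who disagree with the current scores lose weight, the scores are recomputed, and the process repeats.

Li, Yu, Huang and Cheng [11] asked that such an algorithm converge to a unique fixed point and resist spammers. They proposed six algorithms, which summarize a user's absolute or squared deviations by AVG, MAX or MIN. One contraction argument proves that all six converge, so their theory does not separate the three aggregators. Their experiments do: MAX is the most robust on two of three datasets, AVG on the third, and MIN does poorly.

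The two requirements pull against each other. Robustness calls for a steep penalty on disagreement. A steep penalty can let different groups of users each confirm their own opinion, which creates several fixed points. This suggests a question about the aggregator itself.

> Given an aggregator, how much spam can be neutralized by the best reputation function that keeps the fixed point unique?

We answer this question exactly for all continuous, symmetric, monotone and homogeneous aggregators, with scores computed as normalized weighted means. Only the power means of order $1\le p\le\infty$ can neutralize a positive share of spam. The failure of MIN is shared by the median and even by the midpoint of AVG and MAX, although AVG and MAX each succeed.

Our contributions are as follows. First, we prove convergence on every network for all these power means, whenever deviation times reputation increases strictly with the deviation. This permits arbitrarily large ratios between reputations. For normalized L1-AVG, the best earlier guarantee we know keeps the ratio at most 2 [14]. Second, we show that for every other aggregator, networks with at most four users already rule out all robust reputation functions. Third, we find the exact share of spam that each power mean tolerates.

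Section 2 reviews earlier work. Section 3 gives the model and the main theorem, and Section 4 proves it. Section 5 works out examples, and Section 6 concludes.

## 2 Related Work

**Reputation-based ranking:** Laureti et al. [9] weight each user by an inverse power of the mean squared deviation, which can produce several fixed points. De Kerchove and Van Dooren [6] obtain convergence and uniqueness for reputations that are affine in the mean squared deviation, using an energy function. Li et al. [11] introduce the choice among AVG, MAX and MIN, and extend their contraction argument to trust networks in [12]. Their scores are divided by the number of raters. Saúde et al. [14] divide by the total reputation instead, as we do. They prove that normalized L1-AVG converges for $\lambda\le1/(1+\Delta)$, where $\Delta\le1$ is the range of the ratings. These works give sufficient conditions for convergence. We know of no earlier result that excludes an aggregator for all robust reputation functions.

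**Reweighted means:** With the quadratic mean as aggregator, our iteration is iteratively reweighted least squares [8], a smoothed relative of Weiszfeld's algorithm [2, 13]. Convergence in this one case is classical, because each step decreases a convex objective. That argument uses the fact that a weighted mean minimizes a weighted sum of squares, and it does not cover other orders. The $\ell_p$ Weiszfeld method [5] is a different algorithm, with a separate weight for each coordinate of each data point. Our proof follows nested boxes, a device from the theory of asynchronous iterations [3]. Our notion of tolerance adapts the breakdown point [8] to bounded ratings.

**Characterizations of power means:** Power means and $\ell_p$ norms have been characterized by rules for concatenating vectors [4] and by multiplicativity under tensor products [1, 10]. We assume no such rule, and we do not assume convexity. The power law comes from uniqueness of the fixed point together with robustness.

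## 3 Ranking with a General Aggregator

We follow the notation of [11]. A network has finitely many users $i$ and objects $j\in O$, and a set $R$ of ratings $R_{ij}\in[0,1]$. User $i$ rates the nonempty set $O_i$, and object $j$ is rated by the nonempty set $I_j$. For $n\in\{3,4,\dots\}\cup\{\infty\}$, let $\mathcal N_n$ be the class of networks with $|O_i|\le n$ for all $i$.

An **aggregator** $A$ is a real function on $[0,\infty)^m$ for each $m\ge1$. It is continuous, symmetric and nondecreasing in each coordinate, and it satisfies $A(sx)=sA(x)$ for $s\ge0$ and $A(1,\dots,1)=1$. Hence $\min x\le A(x)\le\max x$. The power means are

$$M_p(x)=\Big(\frac1m\sum_{a=1}^m x_a^p\Big)^{1/p}\quad(1\le p<\infty),\qquad M_\infty(x)=\max_a x_a .$$

A **reputation function** is a continuous nonincreasing $w:[0,1]\to(0,1]$ with $w(0)=1$. We write $\psi(t)=t\,w(t)$. The algorithm $(A,w)$ iterates $r^{k+1}=T(r^k)$ on $[0,1]^O$, where

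$$d_i(r)=A\big((|R_{ij}-r_j|)_{j\in O_i}\big),\qquad c_i(r)=w(d_i(r)),\qquad T(r)_j=\frac{\sum_{i\in I_j}c_i(r)R_{ij}}{\sum_{i\in I_j}c_i(r)}. \tag{3.1}$$

The squares in the L2 algorithms of [11] can be absorbed into $w$. Their six reputation rules therefore use the four aggregators $M_1$, $M_2$, $M_\infty$ and MIN.

The algorithm is **well-posed** on $\mathcal N_n$ if $T$ has exactly one fixed point $r^*$ on every network in $\mathcal N_n$. Our negative results assume only this. Our positive results also give convergence.

A **$\beta$-attack with noise $\sigma$** is a network with true qualities $q\in[0,1]^O$ and a division of the users into honest users and spammers. Honest ratings satisfy $|R_{ij}-q_j|\le\sigma$. Spam ratings are arbitrary, and each $I_j$ contains at most $\beta|I_j|$ spammers.

For a well-posed algorithm, let $\mathrm{err}_n(A,w,\beta)$ be the supremum of $\|r^*-q\|_\infty$ over all noiseless $\beta$-attacks in $\mathcal N_n$. The **tolerance** of $A$ is

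$$\beta_n(A)=\sup\Big\{\beta\in[0,1]:\ \inf_w\ \mathrm{err}_n(A,w,\beta)=0\Big\},$$

where $w$ ranges over the reputation functions for which $(A,w)$ is well-posed on $\mathcal N_n$. This range always contains $w\equiv1$.

**3.1 The Limits of Earlier Guarantees.** Without normalization, as in [11], an object of quality 1 that receives a share $\beta$ of zero ratings scores at most $1-\beta$, whatever the reputations in $[0,1]$. With normalization, the condition of [14] keeps all reputations in $[1/2,1]$, so the same attack causes an error of at least $\beta/2$.

A small error needs a much steeper function, such as

$$w_\lambda(t)=\frac1{1+\lambda t},\qquad\lambda>0, \tag{3.2}$$

which agrees with the rule $1-\lambda t$ of [11] to first order. But then $T$ need not be a contraction. Take an integer $\lambda\ge4$ and one object, rated 0 by one user and 1 by $1+\lambda$ users. Then $T'(0)=\frac14\big(\lambda+\frac{\lambda}{1+\lambda}\big)>1$.

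**3.2 Our Results.** We say that $A=M_p$ *up to $n$* if the two agree on all vectors with at most $n$ coordinates.

**THEOREM 3.1.** *Let $A$ be an aggregator and let $n\ge3$ be finite. Then*

$$\beta_n(A)=\begin{cases}\dfrac1{1+n^{1/p}}&\text{if }A=M_p\text{ up to }n,\text{ with }1\le p\le\infty,\\[2mm]0&\text{otherwise.}\end{cases}$$

*Moreover, $\beta_\infty(A)=1/2$ if $A=\mathrm{MAX}$, and $\beta_\infty(A)=0$ otherwise. Every positive value is attained by the functions $w_\lambda$ as $\lambda\to\infty$.*

Table 1: Tolerance of some aggregators.

| Aggregator | At most $n$ ratings per user | No bound |
|---|---|---|
| MAX (L1-MAX, L2-MAX) | $1/2$ | $1/2$ |
| Quadratic mean (L2-AVG) | $1/(1+\sqrt n)$ | 0 |
| AVG (L1-AVG) | $1/(1+n)$ | 0 |
| MIN (L1-MIN, L2-MIN) | 0 | 0 |
| Median, or (AVG + MAX)/2 | 0 | 0 |

## 4 Analysis of the Algorithms

We first treat the power means, and then exclude all other aggregators.

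**Convergence of the power-mean algorithms:** Let $A=M_p$ with $1\le p\le\infty$, and let $\psi$ be strictly increasing on $[0,1]$. For $0\le a<b\le1$, the inequality $\psi(a)<\psi(b)$ is equivalent to

$$b\Big(1-\frac{w(b)}{w(a)}\Big)<b-a. \tag{4.1}$$

Let $\theta\le1$ be the supremum, over such $a$ and $b$, of the left side divided by the right side.

We follow whole boxes of score vectors. For a box $B=\prod_j[L_j,H_j]\subseteq[0,1]^O$, let $x_j=H_j-L_j$, and let $e_{ij}$ be the distance from $R_{ij}$ to $[L_j,H_j]$. Put

$$a_i=M_p\big((e_{ij})_{j\in O_i}\big),\qquad W_j=\sum_{i\in I_j}w(a_i),\qquad \Phi(B)=\Big(\sum_jW_jx_j^p\Big)^{1/p}.$$

For $p=\infty$, put $\Phi(B)=\max_jx_j$. Let $B'=\prod_j[L'_j,H'_j]$ be the smallest box containing $T(B)$, and let $x'_j$ be its widths.

**LEMMA 4.1.** *If $T(B)\subseteq B$, then $\Phi(B')\le\theta\,\Phi(B)$. Moreover, $\Phi(B')<\Phi(B)$ unless $B$ is a point.*

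*Proof.* Every $r\in B$ satisfies $e_{ij}\le|R_{ij}-r_j|\le e_{ij}+x_j\le1$. Put $b_i=M_p((e_{ij}+x_j)_{j\in O_i})$. Then $c_i(r)$ lies between $\underline c_i=w(b_i)$ and $\bar c_i=w(a_i)$.

Fix $j$. Let $c^+$ and $c^-$ be the reputation vectors at points of $B$ where $T(\cdot)_j$ equals $H_j'$ and $L_j'$, respectively. Since $B'\subseteq B$,

$$\sum_{i\in I_j}c_i^+(H_j-R_{ij})=(H_j-H_j')\sum_{i\in I_j}c_i^+\le(H_j-H_j')W_j .$$

Likewise, $\sum_{i\in I_j}c_i^-(R_{ij}-L_j)\le(L_j'-L_j)W_j$.

If $R_{ij}\in[L_j,H_j]$, the numbers $H_j-R_{ij}$ and $R_{ij}-L_j$ are nonnegative and sum to $x_j$. Otherwise they are $x_j+e_{ij}$ and $-e_{ij}$ in some order. In both cases,

$$c_i^+(H_j-R_{ij})+c_i^-(R_{ij}-L_j)\ge\underline c_i(x_j+e_{ij})-\bar c_ie_{ij}.$$

Summing over $i\in I_j$ bounds $W_j(x_j-x_j')$ from below, and rearranging gives

$$x_j'\le\frac1{W_j}\sum_{i\in I_j}\bar c_iz_{ij},\qquad\text{where } z_{ij}=\Big(1-\frac{\underline c_i}{\bar c_i}\Big)(x_j+e_{ij})\ge0. \tag{4.2}$$

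Let $z_i=(z_{ij})_{j\in O_i}$ and $s_i=M_p((x_j)_{j\in O_i})$. Minkowski's inequality gives $b_i-a_i\le s_i$. Hence

$$M_p(z_i)=b_i\Big(1-\frac{w(b_i)}{w(a_i)}\Big)\le\theta s_i. \tag{4.3}$$

Also, $M_p(z_i)<s_i$ whenever $s_i>0$. This follows from (4.1) if $a_i<b_i$, and from $z_i=0$ if $a_i=b_i$.

Let $p<\infty$. Shrinking a box increases the distances $e_{ij}$, so the weights $W_j$ of $B'$ are at most those of $B$. Jensen's inequality applied to (4.2) now gives

$$\Phi(B')^p\le\sum_jW_j(x_j')^p\le\sum_j\sum_{i\in I_j}\bar c_iz_{ij}^p=\sum_i\bar c_i|O_i|\,M_p(z_i)^p .$$

On the other hand, $\Phi(B)^p=\sum_i\bar c_i|O_i|s_i^p$. Both claims follow from (4.3) and its strict form.

For $p=\infty$, (4.2) gives $\Phi(B')\le\max_iM_\infty(z_i)$, while $\Phi(B)=\max_is_i$. The claims follow in the same way. □

**THEOREM 4.1.** *Let $A=M_p$ with $1\le p\le\infty$, and let $\psi$ be strictly increasing on $[0,1]$. On every network, $T$ has a unique fixed point $r^*$, and the iterates converge to it from every $r^0\in[0,1]^O$. Moreover,*

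$$\|r^k-r^*\|_\infty\le\big(|R|/w(1)\big)^{1/p}\,\theta^k .$$

*Proof.* Put $B^0=[0,1]^O$ and $B^{k+1}=(B^k)'$. By induction, $T(B^k)\subseteq B^{k+1}\subseteq B^k$. The box $B^k$ contains $r^k$ and every fixed point.

Let $B^\infty=\bigcap_kB^k$, so that $T(B^\infty)\subseteq B^\infty$. Each endpoint of the $j$-th side of $B^\infty$ is a limit of values $T(y^k)_j$ with $y^k\in B^k$. By compactness and continuity, that endpoint is a value of $T(\cdot)_j$ on $B^\infty$. Thus $(B^\infty)'=B^\infty$, and Lemma 4.1 shows that $B^\infty$ is a point. This proves existence, uniqueness and convergence.

Finally, $\Phi(B^0)=|R|^{1/p}$, and $\Phi(B)\ge w(1)^{1/p}\max_jx_j$ for every box. The bound follows from $\Phi(B^k)\le\theta^k\Phi(B^0)$. □

**Rate of convergence and complexity:** For $w_\lambda$, the function $\psi$ is strictly increasing, and the ratio of the two sides of (4.1) is $\lambda b/(1+\lambda b)$. Hence $\theta=\lambda/(1+\lambda)$. Accuracy $\varepsilon$ is reached after

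$$\Big\lceil(1+\lambda)\ln\frac{((1+\lambda)|R|)^{1/p}}{\varepsilon}\Big\rceil$$

iterations, each taking $O(|R|)$ operations. For MAX, the number of iterations is independent of the network.

The factor $1+\lambda$ has the right order for large $\lambda$. If two users rate one object 0 and 1, then $T(r)=(1+\lambda r)/(2+\lambda)$.

**Robustness of the power-mean algorithms:** In this part, either $n$ is finite or $p=\infty$. We put $\kappa=n^{1/p}$, with $\kappa=1$ when $p=\infty$.

**THEOREM 4.2.** *Let $\beta<1/(1+\kappa)$. On every $\beta$-attack with noise $\sigma$ in $\mathcal N_n$, the algorithm $(M_p,w_\lambda)$ satisfies*

$$\|r^*-q\|_\infty\le\frac{(1-\beta+\beta\kappa)\,\sigma+\beta\kappa/\lambda}{1-\beta-\beta\kappa}.$$

*For MAX, the bound is $(\sigma+\beta/\lambda)/(1-2\beta)$.*

*Proof.* Let $E=\|r^*-q\|_\infty$ be attained at $j$. The bound is at least $\sigma$, so we may assume $E>\sigma$. By reflection we may assume $r_j^*>q_j$. The fixed-point equation is

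$$\sum_{i\in I_j}\frac{r_j^*-R_{ij}}{1+\lambda d_i}=0 .$$

An honest user has $r_j^*-R_{ij}\ge E-\sigma$ and $d_i\le E+\sigma$. A spammer has $|r_j^*-R_{ij}|\le\kappa d_i$, and so contributes at least $-\kappa/\lambda$. Therefore

$$(1-\beta)\frac{E-\sigma}{1+\lambda(E+\sigma)}\le\frac{\beta\kappa}\lambda .$$

Solving for $E$ gives the bound. □

To show that no reputation function does better, we need a consequence of well-posedness. Where $w$ is differentiable, write $\gamma(t)=-t\,w'(t)/w(t)\ge0$.

**LEMMA 4.2.** *Let $A$ be any aggregator, and let $(A,w)$ be well-posed on $\mathcal N_n$. Then $\psi$ is strictly increasing on $[0,1/2]$, and $w$ is locally Lipschitz on $(0,1/2]$. Also, $\gamma(t)\le1$ at every point of differentiability in $(0,1/2)$.*

*Proof.* Suppose $\psi(s)=\psi(t)$ with $0\le s<t\le1/2$. Let two users rate one object $0$ and $s+t$. A score $y\in[0,s+t]$ is fixed exactly when $\psi(y)=\psi(s+t-y)$. Both $s$ and $t$ satisfy this, a contradiction.

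So $\psi$ is injective on $[0,1/2]$. It is continuous with $\psi(0)<\psi(1/2)$, hence strictly increasing. This gives $0\le w(s)-w(t)\le w(s)(t-s)/t$ for $0<s<t\le1/2$, which implies the other claims. □

**THEOREM 4.3.** *Let $n$ be finite and $\beta>1/(1+\kappa)$. If $(M_p,w)$ is well-posed on $\mathcal N_n$, then $\mathrm{err}_n(M_p,w,\beta)\ge1/(2+2\kappa)$.*

*Proof.* Choose positive integers $N_s,N_h$ with $1/(1+\kappa)<N_s/(N_s+N_h)\le\beta$, so that $\kappa N_s>N_h$. Take $n$ objects of quality 0. Each is rated by $N_h$ honest users who rate nothing else. In addition, $N_s$ spammers rate the first object $1/2$ and all the others 0.

At the fixed point, the first object has a score $y\in(0,1/2)$ and the others have score 0. Each spammer has $d_i=(1/2-y)/\kappa$, so

$$N_h\,\psi(y)=\kappa N_s\,\psi\big((1/2-y)/\kappa\big).$$

Since $\kappa N_s>N_h$, Lemma 4.2 gives $y>(1/2-y)/\kappa$. □

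**Conflicts of an aggregator:** Now let $A$ be arbitrary. For a positive vector $u$, the coordinatewise bounds $e^{-\varepsilon}u\le u'\le e^\varepsilon u$ imply $e^{-\varepsilon}A(u)\le A(u')\le e^\varepsilon A(u)$. So $A$ is locally Lipschitz on each open orthant. By Rademacher's theorem, it is differentiable almost everywhere there.

Let $D$ be the set of positive vectors, with between 2 and $n$ coordinates, at which $A$ is differentiable. This set is invariant under scaling and permutation. On $D$, the gradient is nonnegative, is unchanged by scaling, and satisfies Euler's identity $\nabla A(u)\cdot u=A(u)>0$.

Take $u,v\in D$, possibly of different lengths, with gradients $g$ and $h$. We call $(u,v)$ a **conflict** if

$$\chi(u,v)=(u_1v_2-u_2v_1)(g_1h_2-g_2h_1)<0 .$$

Informally, the vector in which the first deviation is relatively larger gives that deviation relatively less marginal weight.

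**LEMMA 4.3.** *If $A$ has no conflict, then $A=M_p$ up to $n$ for some $p\in[1,\infty]$.*

*Proof.* By symmetry, for all $u,v\in D$ with gradients $g,h$, and all $a\ne a'$ and $b\ne b'$,

$$\frac{u_a}{u_{a'}}<\frac{v_b}{v_{b'}}\quad\Longrightarrow\quad g_ah_{b'}\le g_{a'}h_b. \tag{4.4}$$

Taking $v=u$ and $(b,b')=(a',a)$ shows that $u_a<u_{a'}$ implies $g_a\le g_{a'}$. In particular, a unique largest coordinate has a positive partial derivative.

For $0<x<1$, define

$$f(x)=\sup\{g_a/g_{a'}:\ u\in D,\ g=\nabla A(u),\ u_a/u_{a'}<x,\ g_{a'}>0\}.$$

The set is nonempty, since $D$ has full measure. The function $f$ takes values in $[0,1]$, and it is nondecreasing and left-continuous.

Suppose $v\in D$, $y=v_b/v_{b'}<1$ and $h_{b'}>0$. Then (4.4) gives $f(y)\le h_b/h_{b'}$, and the definition of $f$ gives $h_b/h_{b'}\le f(x)$ for all $x\in(y,1)$. Hence

$$h_b=f(v_b/v_{b'})\,h_{b'}\qquad\text{if $f$ is continuous at }v_b/v_{b'}. \tag{4.5}$$

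The function $f$ has only countably many discontinuities, and $D$ is invariant under scaling. So for almost every $(x,y)\in(0,1)^2$, the vector $v=(1,x,xy)$ lies in $D$ and $f$ is continuous at $x$, $y$ and $xy$. This step uses $n\ge3$.

For such $v$, we have $h_1>0$, $h_2=f(x)h_1$ and $h_3=f(xy)h_1$. If $f(x)>0$, then also $h_3=f(y)h_2$. If $f(x)=0$, then $f(xy)=0$ by monotonicity. In both cases,

$$f(xy)=f(x)f(y).$$

Approaching any point from below and using left-continuity extends this identity to all of $(0,1)^2$.

If $f$ vanishes at some $x$, it vanishes at every $x^{1/k}$, and so $f\equiv0$. In this case put $p=\infty$. Otherwise $s\mapsto\ln f(e^{-s})$ is additive and nonincreasing, so $f(x)=x^{p-1}$ for some $p\ge1$.

Now apply (4.5) with $b'$ the largest coordinate. In each dimension $m$ with $2\le m\le n$, it shows that $\nabla A$ is a positive multiple of $\nabla M_p$ almost everywhere. Euler's identity then gives $\nabla\ln A=\nabla\ln M_p$ almost everywhere. Both logarithms are locally Lipschitz and vanish at $(1,\dots,1)$. Hence $A=M_p$ on the open orthant, and by continuity on the closed orthant. Dimension 1 is immediate from homogeneity. □

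**A network with four users:** Fix a conflict $(u,v)$, scaled so that $A(u)=A(v)=1$. Put

$$\tau=\frac1{2\max(\|u\|_\infty,\|v\|_\infty)}\le\frac12 .$$

Create one object for each coordinate of $u$ and of $v$, but let $u$ and $v$ share their first two objects. Extend $u,v,g,h$ by zeros to vectors indexed by all the objects.

For $0<t<\tau$, the network $G_t\in\mathcal N_n$ has four users. Two rate the objects of $u$, with ratings $\frac12+tu_j$ and $\frac12-tu_j$. The other two rate the objects of $v$, with ratings $\frac12+tv_j$ and $\frac12-tv_j$.

Let $\tilde u$ and $\tilde v$ be $u$ and $v$ with their first two coordinates halved, and put

$$N=\begin{pmatrix}g\cdot\tilde u&g\cdot\tilde v\\h\cdot\tilde u&h\cdot\tilde v\end{pmatrix},\qquad P(\gamma)=\det(I-\gamma N).$$

We use a standard consequence of the Brouwer degree [7]. Suppose that a continuous map $T$ sends a closed cube into its interior, and is differentiable at a fixed point with $\det(I-DT)<0$. Then $T$ has another fixed point. Indeed, $\mathrm{id}-T$ has degree 1 on the cube. On a small ball around the given point, it is homotopic to its linear part and has degree $-1$.

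**LEMMA 4.4.** *We have $P(1)=\chi(u,v)/4<0$. If $w$ is differentiable at $t\in(0,\tau)$ and $P(\gamma(t))<0$, then $T$ has at least two fixed points on $G_t$.*

*Proof.* Write $\langle x,y\rangle=x_1y_1+x_2y_2$. Euler's identity gives $g\cdot u=h\cdot v=1$, so

$$I-N=\frac12\begin{pmatrix}\langle g,u\rangle&-\langle g,v\rangle\\-\langle h,u\rangle&\langle h,v\rangle\end{pmatrix}.$$

Expanding the determinant gives $\chi(u,v)/4$.

At the vector $r$ with all scores $\frac12$, all four users have $d_i=t$, so this vector is a fixed point. Add a small perturbation $\delta$. The two users of $u$ then have $d_i=t\mp g\cdot\delta+o(\|\delta\|)$. Their reputations are

$$w(t)\big(1\pm\gamma(t)\,(g\cdot\delta)/t\big)+o(\|\delta\|).$$

The same holds for $v$ with $h$ in place of $g$. A shared object has four raters, and every other object has two. Substituting in (3.1) gives

$$DT=\gamma(t)\,\big(\tilde u\,g^{\mathsf T}+\tilde v\,h^{\mathsf T}\big).$$

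By the identity $\det(I-XY)=\det(I-YX)$, we get $\det(I-DT)=P(\gamma(t))<0$. All ratings lie in $(0,1)$, so $T$ maps $[0,1]^O$ into its interior. Hence there is a second fixed point. □

**THEOREM 4.4.** *Let $3\le n\le\infty$, and suppose that there is no $p\in[1,\infty]$ with $A=M_p$ up to $n$. Then there are $\tau>0$ and $\gamma_0<1$, depending only on $A$ and $n$, such that every algorithm $(A,w)$ that is well-posed on $\mathcal N_n$ satisfies*

$$\mathrm{err}_n(A,w,\beta)\ge\frac\tau2\,\beta^{1/(1-\gamma_0)}\qquad(0<\beta<1).$$

*Proof.* Lemma 4.3 supplies a conflict, and with it $\tau$ and $P$. Since $P(1)<0$, there is $\gamma_0\in(0,1)$ such that $P<0$ on $(\gamma_0,1]$.

By Lemmas 4.2 and 4.4, $\gamma(t)\le\gamma_0$ wherever $w$ is differentiable in $(0,\tau)$. As $w$ is locally Lipschitz there, $t^{\gamma_0}w(t)$ is nondecreasing on $(0,\tau]$. That is,

$$\psi(s)/\psi(t)\le(s/t)^{1-\gamma_0}\qquad(0<s\le t\le\tau).$$

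It suffices to treat rational $\beta$, since the error is nondecreasing in $\beta$. Take one object of quality 0, and let a share $\beta$ of its raters be spammers who rate it $\tau$. Its score $y\in(0,\tau)$ satisfies $(1-\beta)\psi(y)=\beta\,\psi(\tau-y)$. Either $y>\tau/2$, or

$$\beta\le\frac{\psi(y)}{\psi(\tau-y)}\le\Big(\frac{2y}\tau\Big)^{1-\gamma_0}.$$

Both cases give the bound. □

*Proof of Theorem 3.1.* Let $n$ be finite. If $A=M_p$ up to $n$, Theorems 4.1 and 4.2 with $\sigma=0$ and $\lambda\to\infty$ give $\beta_n(A)\ge1/(1+n^{1/p})$. Theorem 4.3 gives the reverse inequality. For any other aggregator, Theorem 4.4 gives $\beta_n(A)=0$.

For $n=\infty$, the definitions give $\beta_\infty(A)\le\beta_{n'}(A)$ for every finite $n'\ge3$. So $\beta_\infty(M_p)=0$ for $p<\infty$, and $\beta_\infty(\mathrm{MAX})\le1/2$. Theorems 4.1 and 4.2 give equality for MAX. Theorem 4.4 covers all remaining aggregators. □

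## 5 Examples

The following examples are exact calculations. We report no experiments.

**The MIN aggregator:** Table 2 shows a network of the form $G_t$.

Table 2: Four users and two objects.

| | User 1 | User 2 | User 3 | User 4 |
|---|---|---|---|---|
| Object 1 | 0.6 | 0.4 | 1 | 0 |
| Object 2 | 1 | 0 | 0.6 | 0.4 |

Use MIN and $w_5$, and let both scores equal $s\in[0.4,0.6]$. Users 1 and 3 have reputation $1/(4-5s)$, and users 2 and 4 have reputation $1/(5s-1)$. Both new scores are

$$\frac{0.8(5s-1)+0.2(4-5s)}3=s .$$

So there is a whole segment of fixed points. With AVG or MAX, the only fixed point is $(0.5,0.5)$, for every $\lambda$.

For MIN, the general lower bound can be sharpened.

**PROPOSITION 5.1.** *If $(\mathrm{MIN},w)$ is well-posed on $\mathcal N_n$, then $w(1/2)\ge1/4$ and $\mathrm{err}_n(\mathrm{MIN},w,\beta)\ge\beta/8$.*

*Proof.* For $K>1$, the pair $u=(1,K)$, $v=(K,1)$ is a conflict. It has $\tau=1/(2K)$ and

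$$P(\gamma)=\Big(1-\gamma\frac{K+1}2\Big)\Big(1+\gamma\frac{K-1}2\Big).$$

Let $w$ be differentiable at $t\in(0,1/2)$. Lemma 4.4 gives $\gamma(t)\le2/(K+1)$ whenever $1<K<1/(2t)$. Hence $-w'(t)/w(t)\le4/(1+2t)$. Integrating, which Lemma 4.2 permits, gives $w(1/2)\ge1/4$.

Now let a rational share $\beta$ of spammers rate a single object of quality 0 at $1/2$. At the fixed point, all reputations lie in $[1/4,1]$, so the score is at least $\beta/8$. Monotonicity in $\beta$ covers the other shares. □

**Mixing AVG and MAX:** Let $A=(\mathrm{AVG}+\mathrm{MAX})/2$. The vectors $u=(2,1)$ and $v=(3,1,4)$ have gradients $(\frac34,\frac14)$ and $(\frac16,\frac16,\frac23)$. So $\chi(u,v)=-1/12$, and $(u,v)$ is a conflict. The resulting network has three objects, and only two of the four users rate the third.

The missing ratings are essential to this failure, as the next statement shows.

**PROPOSITION 5.2.** *Let $A$ be a convex aggregator, and let $\psi$ be strictly increasing on $[0,1]$. If every user rates every object, the iterates converge to a unique fixed point.*

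*Proof.* Convexity and symmetry give $A\ge\mathrm{AVG}$, so $\|x\|=A((|x_j|)_j)$ is a norm. By Brouwer's theorem there is a fixed point $r^*$. Let $c_i^*$ and $d_i^*$ be its reputations and deviations, and let $c_i$ and $d_i$ be those of a vector $r\ne r^*$. Then

$$T(r)-r^*=\frac{\sum_i(c_i-c_i^*)(R_i-r^*)}{\sum_ic_i},$$

where $R_i$ is the rating vector of user $i$.

If $d_i\ne d_i^*$, strict monotonicity of $\psi$ gives $|c_i-c_i^*|\,d_i^*<c_i|d_i-d_i^*|\le c_i\|r-r^*\|$. If $d_i=d_i^*$, the left side is zero. Therefore $\|T(r)-r^*\|<\|r-r^*\|$, which proves uniqueness.

Along an orbit, the distance to $r^*$ decreases to a limit. Any limit point of the orbit and its image under $T$ are both at that distance, so the limit is zero. □

**What a finite order gains:** Tolerance is a worst-case measure, and finite $p$ does well against some attacks. Suppose that honest ratings are exact, and that $N_s$ spammers rate one target and nothing else. Let the target have $N_h$ honest raters, each of whom rates at least $m$ objects.

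Under $(M_p,w_\lambda)$, all other scores are exact. If the target has error $E$, its honest raters have $d_i\le E\,m^{-1/p}$. The fixed-point equation gives $N_hE/(1+\lambda Em^{-1/p})\le N_s/\lambda$. Hence

$$E\le\frac{N_s}{\lambda\,(N_h-N_s\,m^{-1/p})}\qquad\text{whenever }N_s<m^{1/p}N_h .$$

With AVG, the target can thus withstand almost $m$ new accounts per honest rater. The median of the target's own ratings fails as soon as the spammers are a majority.

## 6 Conclusion

Among continuous, symmetric, monotone and homogeneous aggregators, the power means of order $p\in[1,\infty]$ are exactly those that combine a unique fixed point with positive tolerance, when users rate at most $n\ge3$ objects. Their tolerance is $1/(1+n^{1/p})$, and only MAX keeps a positive tolerance when $n$ is unbounded. The reputation $1/(1+\lambda d)$ attains these values and converges geometrically on every network.

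Two questions remain. We have not described every well-posed reputation function for a given power mean, since strict monotonicity of $\psi$ is shown to be necessary on $[0,1/2]$ and sufficient on $[0,1]$. We have also not treated reputation rules that cannot be written as a function of one homogeneous aggregate.
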